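# Worst-Case Capacity Fluctuation of Double-Scattering Channels: a Convex Order Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large Rayleigh product channel with equal arrays and high signal-to-noise ratio (SNR), the capacity variance is known to peak when there are as many scatterers as antennas. This paper determines how far that extremal property extends. We consider double-scattering channels of any finite size whose two hops are independent complex Gaussian matrices with arbitrary Kronecker correlations and line-of-sight components. The input covariance is arbitrary but does not depend on the fading. Let $n$ be the smallest of the three channel dimensions. We prove that the centered capacity is dominated in convex order by its high-SNR limit for the $n\times n$ Rayleigh product channel with $n$ scatterers, and that no smaller bound is possible. In particular, the supremum of the variance is exactly $2\sum_{j=1}^n\psi'(j)$, where $\psi'$ is the trigamma function. The worst-case outage probability at each back-off from the mean is obtained within a factor $e$. An example with $n$ antennas at each end and $n$ scatterers shows that correlation can force a variance of order $\log n$ at any fixed SNR. The main step is a sharp convex order inequality for complex noncentral Wishart determinants.

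## I. Introduction

A slowly fading Multi-Input Multi-Output (MIMO) link has to operate below its ergodic capacity, by a margin that depends on how strongly the instantaneous capacity fluctuates. When the signal passes through a limited set of scatterers, the link is described by the double-scattering model [2], a product of two correlated Gaussian matrices. Its uncorrelated version is the Rayleigh product channel. For this channel, Zheng, Wei, Speicher, Müller, Hämäläinen and Corander [1] obtained a Central Limit Theorem (CLT) and, for equal arrays, a closed-form asymptotic variance. They deduced that at high SNR the variance is largest when the numbers of scatterers and antennas agree [1, Cor. 1].

Much is now known about more general models. The ergodic capacity of correlated double-scattering channels was approximated in [3]. A CLT was proved in [4], and convergence rates were added in [5]. The regime of [5] has zero-mean hops, a fixed SNR, proportionally growing dimensions and correlation matrices of bounded norm, and there the variance stays bounded [5, Prop. 1]. The recent work [6] treats the ergodic capacity of a single hop with general covariance, also under spectral bounds. At fixed dimensions and high SNR, the diversity-multiplexing tradeoff [7] and fixed-rate outage asymptotics [8] of product channels are available, and the variance of the square i.i.d. Rayleigh channel is known to grow logarithmically with its size [9]. Finally, the concentration inequalities of [10], [11] hold at finite size, but in their general form the constants grow with the SNR and with the norm of the correlation matrix.

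These results leave open how large the fluctuation can be when the correlations, the line of sight and the SNR are all unrestricted. We answer this question exactly. At every finite size, and for every convex measure of spread, the worst case is the high-SNR limit of the square channel singled out in [1]. This yields a lower bound on the outage capacity of every channel in the class, with optimal coefficients. We also show where the conclusions of [1] stop. At finite SNR the peak of the asymptotic variance lies strictly below the square configuration, and under arbitrary correlation the variance is no longer bounded.

The proof rests on an inequality that is, to our knowledge, new: adding a deterministic matrix to a standard complex Gaussian matrix can only reduce the spread of its log-determinant. Removing the mean one row at a time, as is done for permanents in [12], compares uncentered quantities and does not control the spread about the mean. We use positive dependence of eigenvalues instead. This tool goes back to Dykstra and Hewett [13] and was applied to noncentral problems by Perlman and Olkin [14]. Related total positivity properties of hypergeometric functions were studied by Richards [15]. We also borrow a representation of these functions by Laguerre averages, and a shift of variables from the study of the smallest Laguerre eigenvalue [16], [17].

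Section II sets up the model. Section III states the extremal result and examines the roles of the SNR and the scatterers. Section IV proves the determinant inequality and derives the extremal result from it. Section V treats outage, and Section VI concludes. The remaining proofs are collected in the Appendices.

*Notations.* A standard Gaussian matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. The conjugate transpose is $(\cdot)^\dagger$ and the Frobenius norm is $\|\cdot\|_F$. For an integrable random variable, $Y^\circ=Y-\mathbb E[Y]$. We write $\psi=\Gamma'/\Gamma$, $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$, and $\mathbb W_k=\{\mathbf x:0<x_1<\dots<x_k\}$. Logarithms are natural.

## II. Double-Scattering MIMO Channels

### A. Channel Model

Let there be $T$ transmit antennas, $S$ scatterers and $R$ receive antennas, and put $n=\min(R,S,T)$. We denote by $\mathcal H(R,S,T)$ the class of channels

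$$
\mathbf H=\mathbf M_0+(\mathbf M_1+\mathbf A_1\mathbf X_1\mathbf B_1)(\mathbf M_2+\mathbf A_2\mathbf X_2\mathbf B_2).\tag{1}
$$

Here $\mathbf X_1\in\mathbb C^{R\times S}$ and $\mathbf X_2\in\mathbb C^{S\times T}$ are independent standard Gaussian matrices. The square matrices $\mathbf A_l,\mathbf B_l$ describe correlation, and the $\mathbf M_l$ are line-of-sight components. All of these are deterministic and otherwise arbitrary. The Rayleigh product channel is

$$
\mathbf H=\mathbf X_1\mathbf X_2/\sqrt{RS}.\tag{2}
$$

Only the following structural property of (1) is needed.

**Definition 1.** Let the entries of $\mathbf H$ be polynomials in the entries of independent standard Gaussian matrices $\mathbf X_1,\dots,\mathbf X_L$. We call $\mathbf H$ *separable of type* $(n_1,\dots,n_L)$ if, for each $l$ and each fixed value of the other $L-1$ matrices,

$$
\mathbf H=\mathbf M+\mathbf A\mathbf X_l\mathbf B,\qquad \min(\operatorname{rank}\mathbf A,\operatorname{rank}\mathbf B)\le n_l,
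$$

where $\mathbf M,\mathbf A,\mathbf B$ do not depend on $\mathbf X_l$.

The channel (1) has type $(n,n)$. For $l=1$, the left factor has size $R\times R$ and the right factor has size $S\times T$. The case $l=2$ is symmetric. The definition also covers longer cascades and sums of independent cascades.

### B. Signal Model and Channel Capacity

The output is $\mathbf y=\mathbf H\mathbf x+\mathbf n$, with $\mathbf x\sim\mathcal{CN}(0,\mathbf\Sigma)$ and $\mathbf n\sim\mathcal{CN}(0,\mathbf I_R)$. The fading is quasi-static and known only to the receiver. Thus $\mathbf\Sigma$ may depend on the law of $\mathbf H$ but not on its realization. Following [1], we call

$$
\mathcal I=\log\det(\mathbf I_R+\mathbf H\mathbf\Sigma\mathbf H^\dagger)
$$

the instantaneous capacity. An isotropic input at SNR $\gamma$ has $\mathbf\Sigma=\gamma\mathbf I_T$. Optimizing over $\operatorname{Tr}\mathbf\Sigma\le\gamma T$ gives the ergodic and outage capacities

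$$
C_{\rm erg}=\sup_{\mathbf\Sigma}\mathbb E[\mathcal I],\qquad
C_{\rm out}(\epsilon)=\sup_{\mathbf\Sigma}\ \sup\{r:\Pr\{\mathcal I\le r\}\le\epsilon\}.
$$

## III. Extremal Statistics of Channel Capacity

We first identify the largest possible fluctuation in the class (1). We then study how it is approached as the SNR, the number of scatterers and the correlation vary.

### A. Convex Order and the Extremal Channel

For integrable $Y$ and $Z$, write $Y\le_{\rm cx}Z$ if $\mathbb E[\Phi(Y)]\le\mathbb E[\Phi(Z)]$ for every convex $\Phi:\mathbb R\to\mathbb R$. By monotone approximation and smoothing, it suffices to check convex $C^1$ functions with bounded derivative, which we call *test functions*. The order is preserved by $L^1$ limits and by adding an independent summand to both sides.

Let $\xi_1,\xi_2,\dots$ be independent gamma variables of unit scale, where $\xi_j$ has shape $j$. Define

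$$
D_n=\sum_{j=1}^n\big(\log\xi_j-\psi(j)\big),\qquad
V_n=\operatorname{Var}(D_n)=\sum_{j=1}^n\psi'(j)=\sum_{i\ge1}\frac{\min(i,n)}{i^2}.
$$

If $\mathbf G$ is an $n\times n$ standard Gaussian matrix, then $(\log|\det\mathbf G|^2)^\circ$ has the law of $D_n$ [18]. Jensen's inequality gives $D_r\le_{\rm cx}D_n$ for $0\le r\le n$. Let $Z_n$ be the sum of two independent copies of $D_n$.

Let $\mathbf H_*$ be the channel (1) in which every $\mathbf M_l$ vanishes and every $\mathbf A_l,\mathbf B_l$ is the projection on the first $n$ coordinates. Its only nonzero block is a product of two independent $n\times n$ standard Gaussian matrices. When $R=S=T$, it is the channel (2) up to scale.

**Proposition 1** (Extremal fluctuation). *Let $\mathbf H$ be separable of type $(n_1,\dots,n_L)$. For every input covariance $\mathbf\Sigma$,*

$$
\mathcal I-\mathbb E[\mathcal I]\ \le_{\rm cx}\ D^{(1)}+\dots+D^{(L)},\tag{3}
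$$

*where the $D^{(l)}$ are independent and $D^{(l)}$ has the law of $D_{n_l}$. For each type, the right side is the limit in law of $\mathcal I^\circ$ for some channel of that type as $\gamma\to\infty$. Moreover, for all $R,S,T$ and every convex $\Phi$,*

$$
\sup_{\mathbf H\in\mathcal H(R,S,T),\ \mathbf\Sigma}\mathbb E[\Phi(\mathcal I^\circ)]=\mathbb E[\Phi(Z_n)].\tag{4}
$$

*The supremum is approached by $\mathbf H_*$ with isotropic input as $\gamma\to\infty$.*

*Proof.* See Section IV. ∎

Taking $\Phi(x)=x^2$ gives the worst-case variance.

**Corollary 1.** *Over all channels in $\mathcal H(R,S,T)$ and all input covariances,*

$$
\sup\operatorname{Var}(\mathcal I)=2V_n\le 2\log n+4 .
$$

*As $n\to\infty$, $V_n=\log n+1+\gamma_{\rm E}+o(1)$, where $\gamma_{\rm E}$ is Euler's constant.*

For example, the standard deviation of the capacity never exceeds $2.44$ nats if $n=4$, or $3.39$ nats if $n=64$.

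The structural assumptions cannot simply be dropped. An $n\times n$ diagonal channel with independent $\mathcal{CN}(0,1)$ entries is Gaussian but not Kronecker for $n\geq2$, and its variance tends to $n\pi^2/6$ at high SNR. A $2\times2$ channel with independent uniform signs has random rank, so its variance grows like $\log^2\gamma$.

### B. Dependence on SNR and Number of Scatterers

For the uncorrelated channel, the worst case can be found for each triple of dimensions. This is an exact finite-size form of [1, Cor. 1].

**Proposition 2.** *Consider the channel (2) with isotropic input. Let $n$, $n+\nu_1$, $n+\nu_2$ be the numbers $R,S,T$ in nondecreasing order. Then $\mathcal I^\circ$ is nondecreasing in $\gamma$ in the convex order, and*

$$
\sup_{\gamma>0}\operatorname{Var}(\mathcal I)=\sum_{j=1}^n\big(\psi'(\nu_1+j)+\psi'(\nu_2+j)\big).\tag{5}
$$

*If $R=T=N$, the unique maximizer of (5) over $S$ is $S=N$.*

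*Proof.* See Appendix C. ∎

The restriction to high SNR in [1, Cor. 1] is necessary. For $R=T$ and $\zeta=T/S$, the asymptotic variance in [1, Prop. 3] is

$$
\sigma^2=\log\frac{\gamma(\omega-1)^2}{\gamma-2\omega^2(\omega-1)},\qquad
\omega(1-\omega)^2+\gamma(1-\omega)+\gamma\zeta\omega=0,\quad\omega<0 .
$$

With $a=1/(1-\omega)\in(0,1)$, these relations become

$$
e^{-\sigma^2}=a^2+\frac{2(1-a)^2}{\gamma a},\qquad
\zeta=\frac1{1-a}-\frac1{\gamma a^2}.
$$

The second expression increases with $a$. The first is strictly convex and is smallest at the root $a_*$ of $\gamma a^3=1-a^2$. The peak therefore lies at $S/T=1-a_*^2<1$. This ratio is about $0.43$ at $0$ dB and $0.955$ at $20$ dB.

The supremum in Corollary 1 involves an unbounded SNR. The next example shows that its logarithmic order is unavoidable even when the SNR and the mean channel energy are fixed as in [1].

**Proposition 3** (Lower bound at fixed SNR). *Fix $\gamma>0$, and let $R=S=T=N$ and $\mathbf\Sigma=\gamma\mathbf I_N$. Let $v_N(\gamma)$ be the supremum of $\operatorname{Var}(\mathcal I)$ over the channels*

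$$
\mathbf H=N^{-1}\mathbf C^{1/2}\mathbf X_1\mathbf C^{1/2}\mathbf X_2\mathbf C^{1/2},
$$

*where $\mathbf C$ is positive semidefinite with unit diagonal. Then, as $N\to\infty$,*

$$
\big(\tfrac12-o(1)\big)\log N\le v_N(\gamma)\le2\log N+4 .
$$

*Proof.* See Appendix D. ∎

Thus the bounded variance found in [1] and [5] does not extend to all normalized correlation matrices.

## IV. Noncentral Determinants and Convex Order

This section proves Proposition 1. As a function of one hop, the capacity turns out to be an average of log-determinants of shifted Gaussian matrices. Shifts appear in this average even when the channel has zero mean. They are handled by the following inequality.

**Proposition 4** (Noncentral determinants). *Let $m\ge k\ge1$, let $\mathbf G$ be an $m\times k$ standard Gaussian matrix, and put*

$$
\mathcal L(\mathbf M)=\log\det\big((\mathbf G+\mathbf M)^\dagger(\mathbf G+\mathbf M)\big).
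$$

*For every deterministic $\mathbf M\in\mathbb C^{m\times k}$,*

$$
\mathcal L(\mathbf M)^\circ\ \le_{\rm cx}\ \sum_{j=m-k+1}^m\big(\log\xi_j-\psi(j)\big).\tag{6}
$$

*The two sides have the same law when $\mathbf M=\mathbf 0$.*

### A. Two Lemmas

A positive $C^2$ function $p$ on $\mathbb W_k$ is *log-supermodular* if $\partial_i\partial_j\log p\ge0$ for all $i\ne j$. The property is preserved by products, and it holds for functions of a single coordinate. The first lemma collects standard facts [13], [19].

**Lemma 1.**

1. *If $f_1,\dots,f_k\in C^2(0,\infty)$ and $\det[f_i(x_j)]>0$ on $\mathbb W_k$, then this determinant is log-supermodular. In particular, so is $\Delta$.*
2. *Let $\mathbf x$ have a log-supermodular density on $\mathbb W_k$. Let $g,h$ be measurable functions on $(0,\infty)^k$, nondecreasing in each coordinate, with $g$ bounded and $h(\mathbf x)$ integrable. Then $\operatorname{Cov}(g(\mathbf x),h(\mathbf x))\ge0$.*

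*Proof.* See Appendix A. ∎

For a partition $\kappa$, let $s_\kappa$ be the Schur polynomial and $h_\kappa$ the product of the hook lengths. The content $c(\square)$ of a box is its column index minus its row index, and $[m]_\kappa=\prod_{\square\in\kappa}(m+c(\square))$. The Bessel function ${}_0F_1(m;\cdot)$ of Hermitian matrix argument is the entire function

$$
\mathcal B(\boldsymbol\lambda)=\sum_{\kappa}\frac{s_\kappa(\boldsymbol\lambda)}{h_\kappa[m]_\kappa},\qquad\boldsymbol\lambda\in\mathbb C^m,\tag{7}
$$

where $\kappa$ has at most $m$ rows. An argument with $k<m$ coordinates is padded with zeros.

Let $\mathbf E$ consist of the first $k$ columns of $\mathbf I_m$, and let $\mathbf U$ be uniform on the $m\times k$ matrices with orthonormal columns. For a positive semidefinite $k\times k$ matrix $\mathbf\Lambda$ with eigenvalues $\boldsymbol\lambda$, James's formula [20] states that

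$$
\int\exp\big(2\operatorname{Re}\operatorname{Tr}(\mathbf E^\dagger\mathbf U\mathbf\Lambda^{1/2})\big)\,\mathrm d\mathbf U=\mathcal B(\boldsymbol\lambda).\tag{8}
$$

**Lemma 2.** *On $[0,\infty)^m$, for every $i$,*

$$
\partial_i\partial_j\log\mathcal B\ge0\quad(j\ne i),\qquad
\sum_{j=1}^m\partial_i\partial_j\log\mathcal B\le0.\tag{9}
$$

*Consequently, for each $k\le m$, the function $u(\boldsymbol\lambda)=\sum_{j=1}^k\partial_j\log\mathcal B(\boldsymbol\lambda)$ is nonincreasing in each coordinate on $(0,\infty)^k$.*

*Proof.* See Appendix B. ∎

### B. Proof of Proposition 4

We lower all eigenvalues of $\mathbf M^\dagger\mathbf M$ at the same speed and show that the fluctuation grows. When one eigenvalue reaches zero, an independent gamma factor splits off.

*Step 1: Regularity.* Let $\mathbf M_t$ be a $C^1$ path on a compact interval, and put $\mathbf W=\mathbf G+\mathbf M_t$ and $Y_t=\mathcal L(\mathbf M_t)$. Wherever $\mathbf W$ has full rank,

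$$
Y_t'=2\operatorname{Re}\operatorname{Tr}\big((\mathbf W^\dagger\mathbf W)^{-1}\mathbf W^\dagger\mathbf M_t'\big).\tag{10}
$$

Row $j$ of $(\mathbf W^\dagger\mathbf W)^{-1}\mathbf W^\dagger$ has norm $1/\delta_j$, where $\delta_j$ is the distance from column $j$ of $\mathbf W$ to the span of the other columns. Given those columns, $\delta_j\ge|g+c|$ for some $g\sim\mathcal{CN}(0,1)$ and a constant $c$. Hence $\Pr\{\delta_j\le r\}\le r^2$ and $\mathbb E[1/\delta_j]\le2$. It follows that

$$
\mathbb E|Y_t'|\le4k\|\mathbf M_t'\|_F.\tag{11}
$$

By Fubini's theorem, $\int|Y_t'|\,\mathrm dt<\infty$ almost surely. Thus $Y_t$ cannot reach $-\infty$, and it is almost surely $C^1$. Applied to segments, (11) shows that $\mathbf M\mapsto\mathcal L(\mathbf M)$ is continuous in $L^1$. For a test function $\Phi$, Fubini's theorem also gives

$$
\mathbb E[\Phi(Y_b^\circ)]-\mathbb E[\Phi(Y_a^\circ)]
=\int_a^b\operatorname{Cov}\big(\Phi'(Y_t^\circ),Y_t'\big)\,\mathrm dt.\tag{12}
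$$

*Step 2: A change of variables.* By unitary invariance and $L^1$ continuity, we may assume that $\mathbf M=\mathbf E\mathbf\Omega_0^{1/2}$, where $\mathbf\Omega_0=\operatorname{diag}(\omega_1,\dots,\omega_k)$ and $0<\omega_1<\dots<\omega_k$. For $t>-\omega_1$, take

$$
\mathbf\Omega=\mathbf\Omega_0+t\mathbf I_k,\qquad \mathbf M_t=\mathbf E\mathbf\Omega^{1/2}.
$$

Fix $t$, and put $\mathbf V=\mathbf W\mathbf\Omega^{1/2}$. Write its polar decomposition as $\mathbf V=\mathbf U\mathbf\Lambda^{1/2}$, and let $\boldsymbol\lambda\in\mathbb W_k$ be the eigenvalues of $\mathbf\Lambda=\mathbf V^\dagger\mathbf V$. We have $\mathbf M_t'=\frac12\mathbf E\mathbf\Omega^{-1/2}$ and $(\mathbf W^\dagger\mathbf W)^{-1}\mathbf W^\dagger=\mathbf\Omega^{1/2}\mathbf\Lambda^{-1}\mathbf V^\dagger$. Together with (10), this gives

$$
Y_t=\sum_{j=1}^k\log\lambda_j-\log\det\mathbf\Omega,\qquad
Y_t'=\operatorname{Re}\operatorname{Tr}(\mathbf E^\dagger\mathbf U\mathbf\Lambda^{-1/2}).\tag{13}
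$$

The density of $\mathbf V$ is proportional to

$$
\exp\big(-\operatorname{Tr}(\mathbf\Omega^{-1}\mathbf\Lambda)+2\operatorname{Re}\operatorname{Tr}(\mathbf E^\dagger\mathbf U\mathbf\Lambda^{1/2})\big).\tag{14}
$$

Given $\mathbf\Lambda$, the density of $\mathbf U$ is therefore the integrand of (8) divided by $\mathcal B(\boldsymbol\lambda)$. Replace $\mathbf\Lambda$ by $\mathbf\Lambda+\tau\mathbf I_k$ in (8) and differentiate at $\tau=0$. Comparison with (13) yields

$$
\mathbb E[Y_t'\mid\mathbf\Lambda]=u(\boldsymbol\lambda).\tag{15}
$$

*Step 3: Monotonicity.* Write $\mathbf\Lambda=\mathbf O\operatorname{diag}(\boldsymbol\lambda)\mathbf O^\dagger$ with $\mathbf O$ unitary. Lebesgue measure in $\mathbf V$ is a constant multiple of $\Delta(\boldsymbol\lambda)^2\prod_j\lambda_j^{m-k}\,\mathrm d\boldsymbol\lambda\,\mathrm d\mathbf O\,\mathrm d\mathbf U$. The Harish-Chandra–Itzykson–Zuber formula [21] reads

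$$
\int e^{-\operatorname{Tr}(\mathbf\Omega^{-1}\mathbf O\operatorname{diag}(\boldsymbol\lambda)\mathbf O^\dagger)}\,\mathrm d\mathbf O
=c_{\mathbf\Omega}\,\frac{\det[e^{-\lambda_j/(\omega_i+t)}]}{\Delta(\boldsymbol\lambda)},\qquad c_{\mathbf\Omega}>0.\tag{16}
$$

In particular, the determinant is positive on $\mathbb W_k$. Integrating (14) over $\mathbf U$ and $\mathbf O$ shows that $\boldsymbol\lambda$ has density proportional to

$$
\mathcal B(\boldsymbol\lambda)\,\Delta(\boldsymbol\lambda)\,\det\big[e^{-\lambda_j/(\omega_i+t)}\big]\prod_{j=1}^k\lambda_j^{m-k}.
$$

Every factor is log-supermodular, by Lemmas 1 and 2. By (13), $\Phi'(Y_t^\circ)$ is a bounded nondecreasing function of $\boldsymbol\lambda$. The function $u$ is nonincreasing by Lemma 2, and it is integrable by (11) and (15). Lemma 1 now gives

$$
\operatorname{Cov}\big(\Phi'(Y_t^\circ),Y_t'\big)=\operatorname{Cov}\big(\Phi'(Y_t^\circ),u(\boldsymbol\lambda)\big)\le0 .
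$$

Apply (12) with $b=0$ and let $a\downarrow-\omega_1$. By $L^1$ continuity,

$$
\mathcal L(\mathbf M)^\circ\le_{\rm cx}\mathcal L(\mathbf M_{-\omega_1})^\circ.\tag{17}
$$

*Step 4: Induction.* At $t=-\omega_1$, the first column of $\mathbf W$ has zero mean. Let $\widetilde{\mathbf W}$ consist of the other columns. Then

$$
\det(\mathbf W^\dagger\mathbf W)=\delta_1^2\det(\widetilde{\mathbf W}^\dagger\widetilde{\mathbf W}),
$$

where $\delta_1^2$ is gamma with shape $m-k+1$ and is independent of $\widetilde{\mathbf W}$. The matrix $\widetilde{\mathbf W}$ is an $m\times(k-1)$ standard Gaussian matrix plus a deterministic one. Induction on $k$, starting from the empty determinant, and (17) prove (6). The same factorization gives equality in law at $\mathbf M=\mathbf 0$. ∎

### C. Proof of Proposition 1

The matrix $\mathbf H\mathbf\Sigma^{1/2}$ is separable of the same type as $\mathbf H$, so for (3) we may take $\mathbf\Sigma=\mathbf I_T$. Then $0\le\mathcal I\le\|\mathbf H\|_F^2$, and all moments of $\mathcal I$ are finite.

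*One hop.* Let $\mathbf H=\mathbf M+\mathbf A\mathbf X\mathbf B$ have type $(n_1)$. Take standard Gaussian matrices $\mathbf\Xi_1\in\mathbb C^{T\times T}$ and $\mathbf\Xi_2\in\mathbb C^{T\times R}$, independent of each other and of $\mathbf X$, and set

$$
f(\mathbf\Xi,\mathbf X)=\log|\det(\mathbf\Xi_1+\mathbf\Xi_2\mathbf H)|^2.
$$

Given $\mathbf X$, the matrix $\mathbf\Xi_1+\mathbf\Xi_2\mathbf H$ has the law of $\mathbf\Xi_1(\mathbf I_T+\mathbf H^\dagger\mathbf H)^{1/2}$. Hence $f$ is integrable and $\mathbb E_{\mathbf\Xi}[f]=\mathcal I+\sum_{j\le T}\psi(j)$. Therefore

$$
\mathcal I^\circ=\mathbb E_{\mathbf\Xi}\big[f-\mathbb E_{\mathbf X}[f]\big].\tag{18}
$$

Now fix $\mathbf\Xi$ such that $\mathbf N=\mathbf\Xi_1+\mathbf\Xi_2\mathbf M$ is invertible, which holds almost surely. The matrix $\mathbf B\mathbf N^{-1}\mathbf\Xi_2\mathbf A$ has some rank $r\le n_1$. Write its reduced singular value decomposition as $\mathbf P\mathbf K\mathbf Q^\dagger$, where $\mathbf K$ is $r\times r$ and invertible. Sylvester's determinant identity gives

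$$
\det(\mathbf N+\mathbf\Xi_2\mathbf A\mathbf X\mathbf B)
=\det\mathbf N\,\det(\mathbf I+\mathbf X\mathbf P\mathbf K\mathbf Q^\dagger)
=\det\mathbf N\,\det\mathbf K\,\det(\mathbf K^{-1}+\mathbf Q^\dagger\mathbf X\mathbf P).
$$

Here $\mathbf Q^\dagger\mathbf X\mathbf P$ is an $r\times r$ standard Gaussian matrix. By Proposition 4, for this fixed $\mathbf\Xi$,

$$
f-\mathbb E_{\mathbf X}[f]\le_{\rm cx}D_r\le_{\rm cx}D_{n_1}.
$$

This also holds for $r=0$, when $f$ does not depend on $\mathbf X$. Jensen's inequality in (18) then gives $\mathcal I^\circ\le_{\rm cx}D_{n_1}$.

*Several hops.* Write $\mathcal I^\circ=d_1+\dots+d_L$, where

$$
d_l=\mathbb E[\mathcal I\mid\mathbf X_1,\dots,\mathbf X_l]-\mathbb E[\mathcal I\mid\mathbf X_1,\dots,\mathbf X_{l-1}].
$$

The increment $d_l$ is the average of $\mathcal I-\mathbb E_{\mathbf X_l}[\mathcal I]$ over $\mathbf X_{l+1},\dots,\mathbf X_L$. Fix $\mathbf X_1,\dots,\mathbf X_{l-1}$. Jensen's inequality and the one-hop case give

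$$
\mathbb E_{\mathbf X_l}[\Phi(c+d_l)]\le\mathbb E[\Phi(c+D^{(l)})]
$$

for every test function $\Phi$ and every constant $c$. Take the $D^{(l)}$ independent of the channel, and apply this conditionally with $c=\sum_{j<l}d_j+\sum_{j>l}D^{(j)}$. Doing so for $l=L,\dots,1$ replaces each $d_l$ by $D^{(l)}$ and proves (3).

*Sharpness.* For a general type, let the channel $\mathbf G$ be block diagonal, with independent standard Gaussian blocks of sizes $n_1,\dots,n_L$. For the class (1), let $\mathbf G$ be the nonzero block of $\mathbf H_*$. In either case let $d$ be the size of $\mathbf G$. With isotropic input and $\gamma\ge1$,

$$
\log|\det\mathbf G|^2\le\mathcal I-d\log\gamma\le\log\det(\mathbf I_d+\mathbf G\mathbf G^\dagger).\tag{19}
$$

The middle term decreases to the left one as $\gamma\to\infty$, and both ends are square integrable. Hence $\mathcal I^\circ\to(\log|\det\mathbf G|^2)^\circ$ almost surely and in $L^2$. The limit has the law of the right side of (3).

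Since these variables are centered, subtracting an affine minorant from $\Phi$ reduces (4) to the case $\Phi\ge0$. Fatou's lemma and (3) then give (4). ∎

## V. Worst-Case Outage Performance

We now turn Proposition 1 into outage guarantees that require no knowledge of the channel beyond its mean capacity and $n$. Let $F_n$ be the distribution function of $Z_n$. It is continuous and strictly increasing.

### A. Outage Probability

**Proposition 5.** *For all $R,S,T$ and every real $x$,*

$$
F_n(x)\ \le\sup_{\mathbf H\in\mathcal H(R,S,T),\ \mathbf\Sigma}\Pr\{\mathcal I\le\mathbb E[\mathcal I]+x\}\ \le\ e\,F_n(x).\tag{20}
$$

*Proof.* The lower bound follows from the convergence of $\mathcal I^\circ$ to $Z_n$ for $\mathbf H_*$. For the upper bound we use a known tail comparison argument [22].

The density of $\log\xi_j$ is proportional to $\exp(jy-e^y)$, which is log-concave. Convolution and integration preserve log-concavity, so $F_n$ is log-concave. With $h=F_n'(x)/F_n(x)>0$, it follows that $F_n(y)\le F_n(x)e^{h(y-x)}$ for all $y$. Put $b=x+1/h$. Markov's inequality and Proposition 1 give

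$$
\Pr\{\mathcal I^\circ\le x\}\le h\,\mathbb E(b-\mathcal I^\circ)_+\le h\,\mathbb E(b-Z_n)_+
=h\int_{-\infty}^bF_n(y)\,\mathrm dy\le eF_n(x).\qquad∎
$$

### B. Outage Capacity

Optimizing the input covariance does not remove the worst case. Define the largest rate penalty

$$
\Pi(\epsilon)=\sup_{\mathbf H\in\mathcal H(R,S,T),\ \gamma>0}\big(C_{\rm erg}-C_{\rm out}(\epsilon)\big).
$$

**Corollary 2.** *For all $R,S,T$ and $0<\epsilon<1$,*

$$
-F_n^{-1}(\epsilon)\le\Pi(\epsilon)\le-F_n^{-1}(\epsilon/e).\tag{21}
$$

*For fixed $n$, the difference between the two bounds tends to one nat as $\epsilon\to0$. Moreover, every channel in $\mathcal H(R,S,T)$ satisfies, at every SNR,*

$$
C_{\rm out}(\epsilon)\ \ge\ C_{\rm erg}-2\sqrt{V_n\log(1/\epsilon)}-\log(1/\epsilon).\tag{22}
$$

*In a bound of this form valid for all $n$ and $\epsilon$, neither of the coefficients $2$ and $1$ can be reduced, even if the other is increased.*

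*Proof.* See Appendix E. ∎

The first correction in (22) is the Chernoff back-off of a Gaussian law with variance $2V_n$. The second reflects the exponential lower tail of $Z_n$. Since it cannot be removed, no Gaussian tail bound with a variance depending only on $n$ holds at all SNRs.

## VI. Conclusions

Among double-scattering channels with independent complex Gaussian Kronecker hops, arbitrary line-of-sight components and a fading-independent input covariance, the square Rayleigh product channel in the high-SNR limit has the largest capacity fluctuation. The comparison holds in convex order at every finite size. It gives the exact worst-case variance, the worst-case outage probability within a factor $e$, and a lower bound on outage capacity with optimal coefficients. Two constants remain undetermined: the best factor in (20), and the coefficient of $\log N$ at fixed SNR, which Proposition 3 places between $1/2$ and $2$.

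## Appendix A: Proof of Lemma 1

For part 1, let $d(\mathbf y)=\det[f_i(y_j)]$ for $\mathbf y\in(0,\infty)^k$. By antisymmetry, $d(\mathbf y)$ has the same sign as $\Delta(\mathbf y)$.

Fix $\mathbf x\in\mathbb W_k$. Let $\ell_j(t)$ be the value of $d$ with $x_j$ replaced by $t$, divided by $d(\mathbf x)$. With $\mathbf F=[f_i(x_j)]$ and $\mathbf f=(f_1,\dots,f_k)^{\rm T}$, Cramer's rule gives $\ell_j(t)=(\mathbf F^{-1}\mathbf f(t))_j$. Differentiating $\partial_j\log d=(\mathbf F^{-1}\mathbf f'(x_j))_j$ in $x_i$, for $i\neq j$, yields

$$
\partial_i\partial_j\log d(\mathbf x)=-\ell_j'(x_i)\,\ell_i'(x_j).
$$

The function $\ell_j$ has the same sign as the Lagrange polynomial $L_j(t)=\prod_{l\ne j}(t-x_l)/(x_j-x_l)$, which has a simple zero at $x_i$. Thus $\ell_j'(x_i)$ is a nonnegative multiple of $L_j'(x_i)$. The claim follows from $L_j'(x_i)L_i'(x_j)=-(x_i-x_j)^{-2}$.

For part 2, let $p$ be the density and take $\mathbf x,\mathbf y\in\mathbb W_k$. Their coordinatewise minimum $\mathbf x\wedge\mathbf y$ and maximum $\mathbf x\vee\mathbf y$ also lie in the convex set $\mathbb W_k$. These four points are the vertices of a parallelogram with sides $\mathbf v=\mathbf x-\mathbf x\wedge\mathbf y$ and $\mathbf w=\mathbf y-\mathbf x\wedge\mathbf y$. Both vectors are nonnegative and their supports are disjoint, so $\sum_{i,j}v_iw_j\,\partial_i\partial_j\log p\ge0$. Integrating over the parallelogram gives

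$$
p(\mathbf x\vee\mathbf y)\,p(\mathbf x\wedge\mathbf y)\ge p(\mathbf x)\,p(\mathbf y).
$$

This remains true on $(0,\infty)^k$ when $p$ is extended by zero. The continuous Fortuin–Kasteleyn–Ginibre inequality [19] states that, under a density satisfying this condition on a product of intervals, bounded nondecreasing functions have nonnegative covariance. Truncating $h$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We prove (9) for a sequence of polynomials and pass to the limit. For $N\ge1$, let

$$
J_N(\mathbf a)=\int_{\mathbb W_N}\Delta(\mathbf q)^2\prod_{l=1}^N\Big(e^{-q_l}\prod_{i=1}^m(a_i+q_l)\Big)\,\mathrm d\mathbf q .
$$

For $\mathbf a\in[0,\infty)^m$, let $\mathbb E_{\mathbf a}$ denote expectation under the normalized integrand. This density is log-supermodular by Lemma 1.

Let $\mathbf a\in(0,\infty)^m$. The functions $g_i(\mathbf q)=\sum_l(a_i+q_l)^{-1}$ are bounded and nonincreasing. Hence

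$$
\partial_i\log J_N(\mathbf a)=\mathbb E_{\mathbf a}[g_i],\qquad
\partial_i\partial_j\log J_N(\mathbf a)=\operatorname{Cov}_{\mathbf a}(g_i,g_j)\ge0\quad(i\ne j).
$$

Next let $\tau>0$ and $\mathbf 1=(1,\dots,1)$. Since $\Delta$ is translation invariant, the law of $\mathbf q+\tau\mathbf 1$ under the parameter $\mathbf a+\tau\mathbf 1$ is the law of $\mathbf q$ under $\mathbf a$, conditioned on $q_1>\tau$. The indicator of this event is nondecreasing. Lemma 1 therefore gives

$$
\partial_i\log J_N(\mathbf a+\tau\mathbf 1)=\mathbb E_{\mathbf a}[g_i\mid q_1>\tau]\le\mathbb E_{\mathbf a}[g_i]=\partial_i\log J_N(\mathbf a).
$$

Differentiating at $\tau=0$ shows that $\sum_j\partial_i\partial_j\log J_N\le0$. Thus $J_N$ satisfies (9) on the open orthant.

It remains to identify the limit. The following expansion is known [16], [17], and we include its derivation. The dual Cauchy identity [23] gives

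$$
\frac{J_N(\mathbf a)}{J_N(\mathbf 0)}
=\mathbb E_{\mathbf 0}\prod_{i,l}\Big(1+\frac{a_i}{q_l}\Big)
=\sum_\kappa s_\kappa(\mathbf a)\,\mathbb E_{\mathbf 0}\big[s_\mu(q_1^{-1},\dots,q_N^{-1})\big].
$$

Here $\kappa$ has at most $m$ rows and $N$ columns, and $\mu$ is its conjugate. The bialternant formula gives $s_\mu(q_1^{-1},\dots,q_N^{-1})=\det[q_l^{\,j-1-\mu_j}]/\Delta(\mathbf q)$. We also have

$$
\det[\Gamma(b_j+i-1)]_{i,j}=\Delta(\mathbf b)\prod_j\Gamma(b_j),\tag{23}
$$

because $\Gamma(b+i-1)/\Gamma(b)$ is a monic polynomial in $b$ of degree $i-1$. Apply Andréief's identity, then (23) with $b_j=m+j-\mu_j\ge1$:

$$
\mathbb E_{\mathbf 0}\big[s_\mu(q_1^{-1},\dots,q_N^{-1})\big]
=\prod_{i<j}\frac{\mu_i-\mu_j+j-i}{j-i}\ \prod_{j=1}^N\frac{\Gamma(m+j-\mu_j)}{\Gamma(m+j)} .
$$

By the Weyl and hook-content formulas [23], the first product is $h_\kappa^{-1}\prod_{\square\in\kappa}(N-c(\square))$. The second is $1/[m]_\kappa$, since column $j$ of $\kappa$ contributes $\prod_{r=1}^{\mu_j}(m+j-r)$ to $[m]_\kappa$. Consequently,

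$$
\frac{J_N(\boldsymbol\lambda/N)}{J_N(\mathbf 0)}
=\sum_\kappa\frac{s_\kappa(\boldsymbol\lambda)}{h_\kappa[m]_\kappa}\prod_{\square\in\kappa}\Big(1-\frac{c(\square)}N\Big).
$$

Each factor in the last product lies in $(0,m]$ and tends to $1$. If all $|\lambda_i|\le\rho$, the terms are thus dominated by those of the convergent series $\mathcal B(m\rho,\dots,m\rho)$. The polynomials therefore converge to $\mathcal B$ locally uniformly on $\mathbb C^m$, and so do their derivatives. Since $\mathcal B\ge1$ on $[0,\infty)^m$, the inequalities (9) pass to the limit, and they extend to the boundary by continuity.

Finally, for $i\le k$,

$$
\partial_iu=\sum_{j\le k}\partial_i\partial_j\log\mathcal B\le\sum_{j\le m}\partial_i\partial_j\log\mathcal B\le0.\qquad∎
$$

## Appendix C: Proof of Proposition 2

Let $\mathbf x\in\mathbb W_n$ be the nonzero squared singular values of $\mathbf X_1\mathbf X_2$. Their law does not depend on the order of $R,S,T$, and their density is proportional to [24], [25]

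$$
\Delta(\mathbf x)\det[w_i(x_j)],\qquad
w_i(x)=x^{\nu_2}\int_0^\infty t^{\nu_1-\nu_2+i-2}e^{-t-x/t}\,\mathrm dt.
$$

By Andréief's identity, $\det[w_i(x_j)]$ is the integral over $\mathbf t\in\mathbb W_n$ of $\Delta(\mathbf t)\det[e^{-x_j/t_l}]$ against a positive weight. It is positive by (16). Lemma 1 shows that the density is log-supermodular.

Put $\beta=\gamma/(RS)$. Both $\mathcal I=\sum_j\log(1+\beta x_j)$ and $\partial_\beta\mathcal I=\sum_jx_j/(1+\beta x_j)$ are nondecreasing in $\mathbf x$, and the latter is at most $n/\beta$. For any test function, Lemma 1 gives

$$
\frac{\mathrm d}{\mathrm d\beta}\mathbb E[\Phi(\mathcal I^\circ)]=\operatorname{Cov}\big(\Phi'(\mathcal I^\circ),\partial_\beta\mathcal I\big)\ge0 .
$$

This proves the monotonicity.

For $s>-1$, direct integration gives

$$
\int_0^\infty x^{s+j-1}w_i(x)\,\mathrm dx=\Gamma(s+j+\nu_2)\,\Gamma(s+j+\nu_1+i-1).
$$

Andréief's identity and (23) then yield

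$$
\mathbb E\Big[\prod_jx_j^s\Big]=\prod_{j=1}^n\frac{\Gamma(\nu_1+j+s)\,\Gamma(\nu_2+j+s)}{\Gamma(\nu_1+j)\,\Gamma(\nu_2+j)}.
$$

The variance of $\sum_j\log x_j$ is thus the right side of (5). As in (19), $\mathcal I-n\log\beta\to\sum_j\log x_j$ in $L^2$, which proves (5).

Let $R=T=N$. For $S\le N$, (5) equals $2\sum_{j=N-S+1}^N\psi'(j)$, which strictly increases with $S$. For $S\ge N$, it equals $V_N+\sum_{j=S-N+1}^S\psi'(j)$, which strictly decreases with $S$. ∎

## Appendix D: Proof of Proposition 3

The upper bound is Corollary 1. For the lower bound, we first record a consequence of the product formula for $\Gamma$:

$$
\log\mathbb E[e^{-sZ_k}]=2\sum_{i\ge1}\min(i,k)\Big(-\log\Big(1-\frac si\Big)-\frac si\Big),\qquad s<1.\tag{24}
$$

For $|s|\le1/2$, the right side is $V_ks^2+O(|s|^3)$ uniformly in $k$. Hence $Z_k/\sqrt{2V_k}$ converges in law to a standard normal variable.

Fix $0<\alpha<1/4$ and put $k=\lfloor N^\alpha\rfloor$. Let $\mathbf F$ consist of $k$ columns of the unitary $N\times N$ Fourier matrix. Then $\mathbf C=(N/k)\mathbf F\mathbf F^\dagger$ has unit diagonal, and

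$$
\mathbf H=(N/k^3)^{1/2}\,\mathbf F\mathbf G_1\mathbf G_2\mathbf F^\dagger,
$$

where the $\mathbf G_l=\mathbf F^\dagger\mathbf X_l\mathbf F$ are independent $k\times k$ standard Gaussian matrices. Therefore

$$
\mathcal I=k\log\frac{\gamma N}{k^3}+\log|\det(\mathbf G_1\mathbf G_2)|^2+\eta,\qquad
0\le\eta\le\frac{k^3}{\gamma N}\|(\mathbf G_1\mathbf G_2)^{-1}\|_F^2 .
$$

Let $0<\theta<1$. The squared norm of each row of $\mathbf G_l^{-1}$ is the reciprocal of a unit exponential variable. Subadditivity of $x^\theta$ gives $\mathbb E\|\mathbf G_l^{-1}\|_F^{2\theta}\le k\,\Gamma(1-\theta)$. Inserting an independent Haar unitary $\mathbf O$ between the two factors does not change the law of their product, and

$$
\mathbb E_{\mathbf O}\|\mathbf G_2^{-1}\mathbf O\mathbf G_1^{-1}\|_F^2=k^{-1}\|\mathbf G_1^{-1}\|_F^2\,\|\mathbf G_2^{-1}\|_F^2 .
$$

Jensen's inequality in $\mathbf O$ now gives

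$$
\mathbb E[\eta^\theta]\le\Gamma(1-\theta)^2\,k^{2+2\theta}(\gamma N)^{-\theta}.
$$

Since $\alpha<1/4$, we can choose $\theta<1$ with $\alpha(2+2\theta)<\theta$. Then $\eta\to0$ in probability. After a deterministic shift, $\mathcal I/\sqrt{2V_k}$ therefore converges in law to a standard normal variable.

The variance is lower semicontinuous under convergence in law, because $\operatorname{Var}(Y)=\frac12\mathbb E(Y-Y')^2$ for an independent copy $Y'$. Since $V_k\sim\alpha\log N$, we obtain $\liminf v_N(\gamma)/\log N\ge2\alpha$. Letting $\alpha\uparrow1/4$ completes the proof. ∎

## Appendix E: Proof of Corollary 2

By Proposition 5, for every $\mathbf\Sigma$ the rate $\mathbb E[\mathcal I]+F_n^{-1}(\epsilon/e)$ has outage probability at most $\epsilon$. Optimizing over $\mathbf\Sigma$ gives the upper bound in (21).

For the lower bound, take $\mathbf H_*$ with nonzero block $\mathbf G$, and put $P=\gamma T$ and $Y=\log|\det\mathbf G|^2$. Equal power on the first $n$ antennas gives

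$$
C_{\rm erg}\ge n\log(P/n)+\mathbb E[Y].
$$

For any admissible $\mathbf\Sigma$ with leading $n\times n$ block $\mathbf\Sigma_1$, the arithmetic-geometric mean inequality gives

$$
\mathcal I=Y+\log\det\big(\mathbf\Sigma_1+(\mathbf G^\dagger\mathbf G)^{-1}\big)
\le n\log\frac Pn+Y+n\log\Big(1+\frac{\|\mathbf G^{-1}\|_F^2}{P}\Big).
$$

The right side does not depend on $\mathbf\Sigma$. Hence $C_{\rm out}(\epsilon)-C_{\rm erg}$ is at most the upper $\epsilon$-quantile of $Y^\circ+n\log(1+\|\mathbf G^{-1}\|_F^2/P)$. As $P\to\infty$, this variable converges almost surely to $Y^\circ$, which has the law of $Z_n$. Its quantile therefore tends to $F_n^{-1}(\epsilon)$, and (21) follows.

Since $\log F_n$ is concave and increasing, its slope has a limit $h_\infty\in(0,\infty]$ at $-\infty$. The expectation $\mathbb E[e^{-sZ_n}]$ is finite for $0<s<h_\infty$ and infinite for $s>h_\infty$. By (24), it is finite for $s<1$ and diverges as $s\uparrow1$, so $h_\infty=1$. Consequently, as $\epsilon\to0$,

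$$
F_n^{-1}(\epsilon)-F_n^{-1}(\epsilon/e)\to1,\qquad -F_n^{-1}(\epsilon)\sim\log(1/\epsilon).\tag{25}
$$

For $0<s<1$, combine Proposition 1 and (24) with the inequality $-\log(1-y)-y\le y^2/(2(1-y))$, valid for $0\le y<1$. This gives

$$
\Pr\{\mathcal I^\circ\le-x\}\le\exp\Big(\frac{V_ns^2}{1-s}-sx\Big).
$$

Put $t=\log(1/\epsilon)$, $x=2\sqrt{V_nt}+t$ and $s=\sqrt t/(\sqrt t+\sqrt{V_n})$. The right side equals $\epsilon$, and optimizing over $\mathbf\Sigma$ proves (22).

Finally, suppose that $\Pi(e^{-t})\le a\sqrt{V_nt}+bt$ for all $n$ and $t$. Letting $t\to\infty$ in (21) and using (25) gives $b\ge1$. Alternatively, divide by $\sqrt{2V_n}$ and let $n\to\infty$. The normal limit in Appendix D gives $-z_t\le a\sqrt{t/2}$, where $z_t$ is the standard normal $e^{-t}$-quantile. Since $-z_t\sim\sqrt{2t}$ as $t\to\infty$, we conclude that $a\ge2$. ∎
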